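# Spurious Dynamic Regression to the Mean from Truncated Eigenfunction Expansions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The transfer function of a random curve is the slope in the regression of its derivative on its current level. It is commonly computed from the first $K$ functional principal components, and negative values are read as dynamic regression to the mean. We ask whether truncation alone can produce this effect, and answer the question for three classes of smooth processes. For a stationary covariance the true transfer function is zero. Yet every truncation at an eigenvalue gap that discards some variance makes it strictly negative at the right endpoint, unless the two endpoint values are perfectly correlated. For a self-similar covariance the endpoint bias is negative and is an explicit function of the eigenvalues. The third class arises by smoothly scaling, warping and perturbing a stationary process whose spectral density decays like $|\omega|^{-a}$, $a>3$. Here we find the leading term of the endpoint bias as $K\to\infty$, for every derivative order $1\le\nu<(a-1)/2$. It is negative, and its constant contains the product $\prod_{j\le\nu}\cot(j\pi/a)$. For the first derivative it is of larger order than the bias in the interior.

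KEY WORDS: Boundary effect, Eigenfunction derivative, Empirical dynamics, Functional principal components, Wiener–Hopf factorization.

## 1. INTRODUCTION

Our aim is to determine how discarding principal components changes the apparent dynamics of a sample of curves. Liu and Müller (2009) represented the derivative of a random trajectory by differentiating its Karhunen–Loève expansion. From this they obtained a transfer function, which links the expected derivative to the current level. For on-line auctions, their estimate from two components was negative, most markedly near the end of the auction. They interpreted this as a mechanism that corrects extreme prices and named it *dynamic regression to the mean*. It is natural to ask what the same procedure reports when no such mechanism is present. We show that under stationarity it reports regression to the mean at the end of the domain, apart from degenerate cases.

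Existing theory treats truncation as a remainder of unspecified sign. Kadota (1967) justified termwise differentiation of the expansion. Müller and Yao (2010) obtained $L^2$ rates for the estimated transfer function, with the omitted components entering through the norms of two tail sums. Dai et al. (2018) expanded the derivative process in its own eigenbasis. Larger truncation errors near a boundary are familiar from numerical work (Sudret and Der Kiureghian 2000), and principal components are known to display patterns that are absent from the data (Shinn 2023). To our knowledge, the direction in which truncation moves a transfer function has not been studied.

The closest sharp results are those of Chigansky and Kleptsyna (2018) and Chigansky et al. (2018). They found the boundary layers and limiting endpoint values of the eigenfunctions of fractional Brownian motion, its integral, and the fractional Ornstein–Uhlenbeck process, with a separate Riemann boundary value analysis for each kernel. Our question involves sums of products of eigenfunction derivatives, and these can be treated for whole classes of kernels. We obtain exact identities at finite $K$ under stationarity or self-similarity. We also obtain sharp asymptotics for all existing derivatives in a nonstationary class with an arbitrary real smoothness index $a>3$, without assumptions on eigenvalue spacings or eigenfunctions.

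Section 2 introduces the truncated transfer functions. The main results are in section 3, and section 4 contains examples. Consequences for estimation and for the auction analysis are the topic of section 5, followed by a discussion in section 6. All proofs are in the appendix.

## 2. TRANSFER FUNCTIONS AND THEIR TRUNCATIONS

### 2.1 Background

Let $X$ be a square integrable process on $\mathcal T=[0,T]$ that is continuously differentiable in mean square. Only its covariance $G$ will matter, so we take the mean to be zero. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of the covariance operator, with orthonormal eigenfunctions $\phi_k$ and scores $\xi_k=\int X\phi_k$.

If $X$ has $\nu$ continuous mean-square derivatives, then $\lambda_k\phi_k^{(\nu)}(t)=E\{X^{(\nu)}(t)\xi_k\}$. As a limit of difference quotients, $X^{(\nu)}(t)$ lies in the closed span of the scores. Hence

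$$X^{(\nu)}(t)=\sum_k\xi_k\phi_k^{(\nu)}(t)\tag{1}$$

in mean square at every $t\in\mathcal T$, including the endpoints.

### 2.2 The Truncation Bias

Put $V(t)=G(t,t)$ and $V_K(t)=\sum_{k\le K}\lambda_k\phi_k^2(t)$. Where the denominators are positive, the transfer function of order $\nu$ and its truncation are

$$\beta_\nu(t)=\frac{\sum_k\lambda_k\phi_k^{(\nu)}(t)\phi_k(t)}{V(t)},\qquad
\beta_{\nu,K}(t)=\frac{\sum_{k\le K}\lambda_k\phi_k^{(\nu)}(t)\phi_k(t)}{V_K(t)}.$$

For Gaussian processes, $E\{X^{(\nu)}(t)\mid X(t)\}=\beta_\nu(t)X(t)$. In general $\beta_\nu$ is a least squares slope, and Gaussianity is not needed below. The estimator in equation (17) of Liu and Müller (2009) is the plug-in version of $\beta_{\nu,K}$.

Since $\beta_1=\frac12(\log V)'$ (Müller and Yao 2010), and likewise for $\beta_{1,K}$,

$$\beta_{1,K}-\beta_1=\tfrac12\{\log(V_K/V)\}'.\tag{2}$$

The bias thus depends on the slope of the locally explained fraction of variance. In practice $K$ is often chosen from the overall fraction $F_K=\sum_{k\le K}\lambda_k/\sum_k\lambda_k$.

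## 3. SIGN AND SIZE OF THE BIAS

### 3.1 Exact Results for a Fixed Number of Components

We first consider two invariance assumptions.

(A1) $G(t,s)=r(t-s)$ for $s,t\in\mathcal T$.

(A2) For some $H>0$, $G(ct,cs)=c^{2H}G(t,s)$ for $s,t\in\mathcal T$ and $0<c\le1$.

Under (A1), $\beta_1\equiv0$. Under (A2), $\beta_1(t)=H/t$.

**Theorem 1.** *Assume (A1) and $\lambda_K>\lambda_{K+1}>0$. Then*

$$V_K'(T)=-V_K'(0)=-\sum_{k\le K<j}\frac{\lambda_j\lambda_k}{\lambda_k-\lambda_j}\{\phi_j(T)\phi_k(T)-\phi_j(0)\phi_k(0)\}^2.\tag{3}$$

*If $|r(T)|<r(0)$, then $V_K(0)=V_K(T)>0$ and*

$$\beta_{1,K}(T)<0<\beta_{1,K}(0).$$

*If $|r(T)|=r(0)$, then $\beta_{1,K}\equiv0$.*

No condition on the shape of $r$ or its spectrum is required. After truncation, trajectories appear to move away from the mean at the start of the domain and to return to it at the end.

There is a simple reason for the sign. For a process that is stationary on the whole line, extend $V_K(t)$ as the variance of the best linear predictor of $X(t)$ from $\xi_1,\dots,\xi_K$. By optimality of principal components, these scores cannot explain more variance on a shifted window than on their own. So $h\mapsto\int_h^{T+h}V_K$ is maximal at $h=0$, which forces $V_K'(T)\le V_K'(0)$. Theorem 1 evaluates the difference and determines when it vanishes.

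**Theorem 2.** *Under (A2), the positive eigenvalues are simple and $T\phi_k^2(T)=2H+1$ for every $k$. If $\lambda_{K+1}>0$, then*

$$T\{\beta_1(T)-\beta_{1,K}(T)\}=\frac{2H+1}{\sum_{k\le K}\lambda_k}\sum_{k\le K<j}\frac{\lambda_j\lambda_k}{\lambda_k-\lambda_j}>(2H+1)K\,\frac{1-F_K}{F_K}.\tag{4}$$

Given $H$, the bias can therefore be read off the scree plot. The first assertion also shows that the endpoint magnitudes found by Chigansky et al. (2018, Theorem 2.1) for integrated fractional Brownian motion, up to a factor $1+O(k^{-1})$, are exact.

### 3.2 Asymptotic Results without Invariance

For large $K$ the effect is local and requires no invariance.

(A3) $X(t)=\sigma(t)Z(\tau(t))+U(t)$, where $Z$ and $U$ are centered and uncorrelated. The process $Z$ is stationary on $\mathbb R$ with covariance $(2\pi)^{-1}\int e^{i\omega u}f(\omega)\,d\omega$, and $|\omega|^af(\omega)\to1$ as $|\omega|\to\infty$, for some real $a>3$. For an integer $N$ with $2N+1>a$, the functions $\sigma,\tau$ are in $C^N(\mathcal T)$ with $\sigma>0$ and $\tau'>0$, and $U$ has $N$ continuous mean-square derivatives.

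This covers differentiable Matérn processes with time-varying scale, time warping and additional smooth random effects. The covariance has infinite rank, and $\inf V>0$. Let $m$ be the largest integer with $2m+1<a$, which is the number of mean-square derivatives of $X$. Define

$$c_0=1,\qquad c_p=\prod_{j=1}^p\cot\frac{j\pi}{a}\quad(1\le p\le 2m),\qquad
\Omega_K(t)=\left\{\frac{\sigma^2(t)\tau'(t)^{a-1}}{\lambda_K}\right\}^{1/a}.$$

Note that $c_p>0$ for $p\le m$. The quantity $\Omega_K(t)$ is the local frequency at which the expansion is cut off. We distinguish two kinds of sequences $t_K\in\mathcal T$ and attach constants $\kappa_{pq}$ to each:

(E) $t_K=T$, with $\kappa_{pq}=a\,c_pc_q$.

(I) $\lambda_K^{-1/a}\min(t_K,T-t_K)\to\infty$, with $\kappa_{pq}=\cos\{(p-q)\pi/2\}$.

**Theorem 3.** *Under (A3), in cases (E) and (I), for $0\le p,q\le m$ and as $K\to\infty$,*

$$R_K^{pq}(t_K):=\sum_{k>K}\lambda_k\phi_k^{(p)}(t_K)\phi_k^{(q)}(t_K)=\frac{\lambda_K\,\Omega_K(t_K)^{p+q+1}}{\pi(a-p-q-1)}\{\kappa_{pq}+o(1)\}.\tag{5}$$

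In the interior, the omitted part of the process is asymptotically uncorrelated with its first derivative. At the right endpoint it is positively correlated with all of its derivatives. This determines the bias.

**Theorem 4.** *Under (A3), for $1\le\nu\le m$ and as $K\to\infty$,*

$$\beta_{\nu,K}(T)-\beta_\nu(T)\sim-\frac{a}{\pi(a-\nu-1)}\left(\prod_{j=1}^\nu\cot\frac{j\pi}{a}\right)\frac{\lambda_K\,\Omega_K(T)^{\nu+1}}{V(T)}.\tag{6}$$

*In case (I), $\beta_{1,K}(t_K)-\beta_1(t_K)$ is of smaller order than $\beta_{1,K}(T)-\beta_1(T)$. For fixed $0<\delta<T$, every minimizer of $\beta_{1,K}-\beta_1$ over $[\delta,T]$ lies within $O(\lambda_K^{1/a})$ of $T$.*

## 4. EXAMPLES

EXAMPLE A – A STATIONARY PROCESS OF RANK THREE. Let $T=1$ and $r(u)=\cos^2(\pi u/2)$. With $x=t-\frac12$, the process is a combination of $1/\sqrt2$, $\cos(\pi x)/\sqrt2$ and $\sin(\pi x)/\sqrt2$ with uncorrelated standardized coefficients. The sine gives $\lambda_2=1/4$. The other two functions have Gram matrix

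$$\begin{pmatrix}1/2&1/\pi\\1/\pi&1/4\end{pmatrix},$$

with eigenvalues $(3/4\pm\Delta)/2$, where $\Delta=(1/16+4/\pi^2)^{1/2}$. The three components explain 71.7%, 25.0% and 3.3% of the variance.

The unit eigenvector $(v_1,v_2)$ for $\lambda_3$ has $v_1^2=\frac12-\frac1{8\Delta}$ and $v_1v_2=-\frac1{\pi\Delta}$, and $V_2(t)=1-\frac12(v_1+v_2\cos\pi x)^2$. Therefore

$$\beta_{1,2}(1)=-\frac{8}{1+12\Delta}\approx-0.87,\qquad\text{whereas }\beta_1\equiv0.$$

If this rate acted over the whole domain, it would shrink deviations from the mean by 58%. It results from dropping 3.3% of the variance.

EXAMPLE B – INTEGRATED BROWNIAN MOTION. Here $H=3/2$ and $F_1\approx0.971$. For $K=1$ the left side of (4) is about $0.123$, and the lower bound is about $0.121$.

EXAMPLE C – MATÉRN PROCESSES. For a stationary Matérn process with $a>3$, $\Omega_K\sim\pi K/T$ (Widom 1963), so the bias (6) has exact order $K^{\nu+1-a}$. By (5), the mean squared error from truncating (1) is asymptotically $ac_\nu^2$ times as large at the endpoint as in the interior. For Matérn smoothness $5/2$ we have $a=6$, and the factors are 6, 18 and 6 for $X$, $X'$ and $X''$.

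## 5. IMPLICATIONS FOR ESTIMATED AUCTION DYNAMICS

Write $G^{(1,0)}=\partial G/\partial t$. Let $\hat G$ be a symmetric estimate of $G$ with eigenpairs $(\hat\lambda_k,\hat\phi_k)$, and let $\hat G^{(1,0)}$ estimate $G^{(1,0)}$. As in Liu and Müller (2009), set $\hat\phi_k'(t)=\hat\lambda_k^{-1}\int\hat G^{(1,0)}(t,s)\hat\phi_k(s)\,ds$ and form $\hat\beta_{1,K}$ by substitution.

**Corollary.** *Let $\hat G$ and $\hat G^{(1,0)}$ be uniformly consistent in probability, and fix $K$ with $\lambda_K>\lambda_{K+1}>0$. Assume (A1) with $|r(T)|<r(0)$, or (A2), or (A3) with $K$ sufficiently large. Then, for some $\delta>0$,*

$$P\{\hat\beta_{1,K}(t)\le\beta_1(t)-\delta\ \text{ for all }t\in[T-\delta,T]\}\to1.$$

In the auction analysis, the first three components explained 72.8%, 22.7% and 3.5% of the variance, and two were retained. These shares are nearly those of Example A, where the true transfer function vanishes. Neither such a scree plot nor a negative estimate at the endpoint is therefore sufficient evidence of a correcting mechanism.

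We do not claim that the auction effect is spurious. We have not reanalyzed the data, and Müller and Yao (2010) report that price variance does decline toward the end. A direct check is available. When $\inf V>0$, the ratio $\hat G^{(1,0)}(t,t)/\hat G(t,t)$ is uniformly consistent for $\beta_1$ under the assumptions of the corollary, so its difference from $\hat\beta_{1,K}$ estimates the contribution of truncation.

Liu and Müller also suggested weighting the inner product to emphasize the end of an auction. A positive weight $w\in C^N(\mathcal T)$ amounts to analyzing $w^{1/2}X$, which again satisfies (A3) if $X$ does. By (2) and (6), the endpoint bias remains negative for all large $K$ under any such fixed weight.

## 6. CONCLUSIONS AND DISCUSSION

For the three classes considered, truncation moves the transfer function toward regression to the mean at the end of the domain. The effect belongs to the population eigenfunctions, so it does not diminish with more curves or denser measurements while $K$ stays fixed.

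Some structure is needed for the sign. If $X$ has rank two, $\phi_1$ is constant and $\phi_2(T)\phi_2'(T)<0$, then $\beta_{1,1}(T)=0>\beta_1(T)$. Also, Theorems 3 and 4 are asymptotic and do not say how large $K$ must be. For the small values of $K$ that are common in practice, the guarantees are those of Theorems 1 and 2.

## APPENDIX

### A.1 Proofs of the Exact Results

Under (A1) set $v(t)=1$ and $H=0$. Under (A2) set $v(t)=t$. In both cases let $Lu=vu'-Hu$ and $B_{jk}=[v\phi_j\phi_k]_0^T$. The first identity below is of Rellich type. The off-diagonal part of (8) extends a formula for prolate spheroidal functions in Xiao et al. (2001).

**Lemma 1.** *Under (A1) or (A2), $B_{kk}=v'+2H$, and $B_{jk}=0$ if $j\ne k$ and $\lambda_j=\lambda_k$. If $\lambda_K>\lambda_{K+1}>0$, then for all $t\in\mathcal T$,*

$$\tfrac12v(t)V_K'(t)-HV_K(t)=-\sum_{k\le K<j}\frac{\lambda_j\lambda_k}{\lambda_k-\lambda_j}B_{jk}\,\phi_j(t)\phi_k(t).\tag{7}$$

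*Proof.* Differentiating the invariance gives $(L_t+L_s)G(t,s)=0$. Hence

$$C_{jk}:=\lambda_k\langle\phi_j,L\phi_k\rangle=\iint\phi_j(t)\,L_tG(t,s)\,\phi_k(s)\,ds\,dt$$

satisfies $C_{kj}=-C_{jk}$. Integration by parts yields

$$C_{jk}\left(\frac1{\lambda_k}-\frac1{\lambda_j}\right)=\langle\phi_j,L\phi_k\rangle+\langle\phi_k,L\phi_j\rangle=B_{jk}-(v'+2H)\delta_{jk},\tag{8}$$

which proves the first two assertions.

Let $\zeta_k=\int\phi_k\,LX$, so that $E(\xi_j\zeta_k)=C_{kj}$. By (1), at every $t$,

$$\lambda_kL\phi_k(t)=-\int L_sG(t,s)\phi_k(s)\,ds=-E\{X(t)\zeta_k\}=\sum_jC_{jk}\phi_j(t).$$

Multiply by $\phi_k(t)$ and sum over $k\le K$. The terms with $j\le K$ cancel by antisymmetry. Substituting (8) in the remaining terms gives (7). ∎

**Proof of Theorem 1.** The kernel is invariant under $t\mapsto T-t$, so the eigenfunctions may be chosen with $\phi_k(T-t)=e_k\phi_k(t)$, $e_k=\pm1$. Because of the eigenvalue gap, $V_K$ does not depend on this choice. Thus $V_K(T-t)=V_K(t)$. Subtracting (7) at $0$ from (7) at $T$ gives (3).

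Suppose $V_K'(T)=0$. Then $B_{jk}=(1-e_je_k)\phi_j(T)\phi_k(T)=0$ for all $k\le K<j$, and (7) shows that $V_K$ is constant. Both $V_K$ and $V-V_K$ have positive integrals, so both are positive at $T$. The set $\{k:\phi_k(T)\neq0\}$ therefore contains an index at most $K$ and an index greater than $K$. The vanishing of $B_{jk}$ forces all its members to have the same parity $e$. By (1), $X(0)=eX(T)$, so $|r(T)|=r(0)$.

Consequently $|r(T)|<r(0)$ implies $V_K'(T)<0$. Since $V_K'=2\sum_{k\le K}\lambda_k\phi_k\phi_k'$, it also implies $V_K(T)>0$.

Conversely, if $|r(T)|=r(0)$, then $X(0)=eX(T)$ for a sign $e$. Taking covariances with $\xi_k$ gives $\phi_k(0)=e\phi_k(T)$ for all $k$. All $B_{jk}$ vanish, and $V_K$ is a positive constant by (7). ∎

**Proof of Theorem 2.** Now $B_{jk}=T\phi_j(T)\phi_k(T)$. Lemma 1 gives $T\phi_k^2(T)=2H+1$. Hence no $B_{jk}$ vanishes, and the eigenvalues are simple. Evaluate (7) at $T$ and divide by $V_K(T)=(2H+1)T^{-1}\sum_{k\le K}\lambda_k$ to obtain the equality in (4). The inequality follows from $\lambda_k/(\lambda_k-\lambda_j)>1$. ∎

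### A.2 An Auxiliary Filtering Problem

The proof of Theorem 3 follows Carleman's classical plan of computing resolvent asymptotics and then applying a Tauberian argument. Here the resolvent is the error of linear estimation in small white noise. Chigansky et al. (2018) used this connection in the opposite direction, from eigenfunctions to filtering errors.

Let $I=[0,\infty)$ in case (E) and $I=\mathbb R$ in case (I). Fix a real polynomial $b(z)=\sum_{p\le m}b_pz^p$. For real $g\in L^2(I)$, extended by zero, write $\tilde g(\omega)=\int g(x)e^{-i\omega x}dx$ and

$$\mathcal E(g)=\frac1{2\pi}\int|b(i\omega)-\tilde g(\omega)|^2|\omega|^{-a}\,d\omega+\|g\|^2,\qquad Q(b)=\inf_{g\in L^2(I)}\mathcal E(g).$$

**Lemma 2.** *(a) Let $f_n\ge0$ converge to $|\omega|^{-a}$ uniformly on compact subsets of $\mathbb R\setminus\{0\}$. Let $w_n\to1$ locally uniformly, with $\inf_{n,x}w_n(x)>0$. Then for any $g_n\in L^2(I)$,*

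$$\liminf_n\left\{\frac1{2\pi}\int|b(i\omega)-\tilde g_n|^2f_n\,d\omega+\int g_n^2w_n\,dx\right\}\ge Q(b).$$

*(b) $Q(b)$ is finite, and the infimum may be restricted to compactly supported $g$ with $b(i\omega)-\tilde g(\omega)=O(|\omega|^{N+1})$ as $\omega\to0$.*

*Proof.* (a) Take a subsequence attaining the lower limit, which we may assume finite. It is bounded in $L^2(I)$, so a further subsequence converges weakly to some $g$. Restrict the integrals to $1/A\le|\omega|\le A$ and $|x|\le A$, use weak lower semicontinuity, and let $A\to\infty$. The lower limit is at least $\mathcal E(g)$.

(b) Take a smooth probability density $\rho$ with compact support in $(0,1)$, and put $d_M(\omega)=\{1-\tilde\rho(M\omega)\}^{N+1}$. Then $1-d_M=\tilde\chi_M$ for a smooth $\chi_M$ with compact support in $(0,\infty)$. Define

$$g^M=g-g*\chi_M+b(d/dx)\chi_M\in L^2(I),$$

so that $b(i\omega)-\widetilde{g^M}=\{b(i\omega)-\tilde g\}d_M$.

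The function $|d_M|^2|\omega|^{-a}$ is bounded, and $2m+1<a$. So for fixed $M$, the map $g\mapsto\mathcal E(g^M)$ is finite and continuous on $L^2(I)$. As $M\to\infty$, $d_M\to1$ boundedly for $\omega\ne0$, and $b(i\omega)(1-d_M)\to0$ in $L^2$. Thus $\mathcal E(g^M)\to\mathcal E(g)$ whenever $\mathcal E(g)<\infty$.

Choose $M$ large, and then approximate $g$ in $L^2(I)$ by a compactly supported function. The resulting $g^M$ has the required properties. ∎

The next proof uses Wiener's (1949) factorization method. For $b=1$ on the half-line it reduces to the error formula of Yovits and Jackson (1955). For even $a$, the numbers $\psi_n$ in (12) are the classical coefficients of the Butterworth polynomial.

**Lemma 3.** *With $S_b(\omega)=\sum_{p,q}b_pb_q\kappa_{pq}\omega^{p+q}\ge0$,*

$$Q(b)=\frac1\pi\int_0^\infty\frac{S_b(\omega)}{1+\omega^a}\,d\omega.$$

*Proof.* For $I=\mathbb R$, pointwise minimization gives $\tilde g=b(i\omega)/(1+|\omega|^a)$. The claim follows because $S_b(\omega)=|b(i\omega)|^2$.

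Let $I=[0,\infty)$ and $\theta=\pi/a$. Then $S_b=a(\sum b_pc_p\omega^p)^2$. Since $\int_0^\infty\omega^{n-1}(1+\omega^a)^{-1}d\omega=\theta/\sin n\theta$ for $0<n<a$, we must show that

$$Q(b)=\sum_{p,q}b_pb_q\frac{c_pc_q}{\sin(p+q+1)\theta}.\tag{9}$$

Define $Q_\eta$ by replacing $|\omega|^{-a}$ with $f_\eta=(\eta^2+\omega^2)^{-a/2}$. Then $Q_\eta\le Q$, so Lemma 2(a) gives $Q_\eta\to Q$ as $\eta\downarrow0$.

*Step 1: Factorization.* Let $l$ be the inverse Fourier transform of $\log(1+f_\eta)$. It is real, even, bounded and of class $C^{2m}$. It is integrable because $\log(1+f_\eta)$ and its second derivative are integrable. Put

$$l_+=l\,1_{[0,\infty)},\qquad\psi=\sum_{n\ge1}l_+^{*n}/n!.$$

The series converges in $L^1$ and uniformly. We have $1+\tilde\psi=\exp\tilde l_+$, and hence $|1+\tilde\psi|^2=1+f_\eta$. The operator $\Psi g=g+\psi*g$ is invertible on $L^2(I)$, its inverse being obtained in the same way from $-l_+$.

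A stationary process $W$ with spectral density $f_\eta$ therefore has covariance

$$r_\eta(u)=\psi(u)+\int_0^\infty\psi(x)\psi(x+u)\,dx,\qquad u\ge0.$$

*Step 2: The error covariance.* In $L^2(P)\oplus L^2(I)$ consider the closed subspace of vectors $z_g=(\int g(x)W(-x)\,dx,\ g)$. Let $e(t)$ be the component of $(W(t),0)$ orthogonal to it, and put $\Gamma(s,t)=\langle e(s),e(t)\rangle$. The map $e$ is of class $C^m$, so

$$Q_\eta(b)=\Big\|\sum_pb_pe^{(p)}(0)\Big\|^2=\sum_{p,q}b_pb_q\Gamma_{pq},\qquad\Gamma_{pq}=\partial_s^p\partial_t^q\Gamma(0,0).$$

By Step 1, $\|z_g\|=\|\Psi g\|$ and $\langle z_g,(W(t),0)\rangle=\langle\Psi g,\psi(t+\cdot)\rangle$ for $t\ge0$. The projection of $(W(t),0)$ thus corresponds to $\Psi g=\psi(t+\cdot)$. For $0\le s\le t$ it follows that

$$\Gamma(s,t)=r_\eta(t-s)-\int_0^\infty\psi(s+x)\psi(t+x)\,dx=\psi(t-s)+\int_0^s\psi(x)\psi(x+t-s)\,dx.$$

Hence $\Gamma(0,t)=\psi(t)$ and $(\partial_s+\partial_t)\Gamma=\psi(s)\psi(t)$.

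For convolution on $[0,\infty)$,

$$(y_1*y_2)^{(n)}=\sum_{j<n}y_1^{(j)}(0)\,y_2^{(n-1-j)}+y_1^{(n)}*y_2.\tag{10}$$

So convolution is a bounded bilinear map on $C^{2m}[0,1]$, and the series for $\psi$ converges in that space. Consequently $\Gamma$ is $C^{2m}$ on the triangle $0\le s\le t\le1$. Taking derivatives from within the triangle defines $\Gamma_{pq}$ for all $p+q\le2m$. With $\psi_n=\psi^{(n-1)}(0+)$,

$$\Gamma_{0q}=\psi_{q+1}\quad(q\le2m),\qquad\Gamma_{p+1,q}+\Gamma_{p,q+1}=\psi_{p+1}\psi_{q+1}\quad(p+q<2m).\tag{11}$$

By induction on $p$, these relations determine each $\Gamma_{pq}$ as a polynomial in the $\psi_n$.

*Step 3: The limit $\eta\downarrow0$.* By (10), the map $y\mapsto\sum_{n\le2m}y^{(n)}(0)\zeta^{n+1}$ turns convolution into multiplication modulo $\zeta^{2m+2}$. With $\psi_0=1$, we therefore have, modulo $\zeta^{2m+2}$,

$$\Pi(\zeta):=\sum_{n=0}^{2m+1}\psi_n\zeta^n\equiv\exp\Lambda(\zeta),\qquad\Lambda(\zeta)=\sum_{j=0}^ml^{(2j)}(0)\zeta^{2j+1}.$$

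Monotone convergence and integration by parts give

$$l^{(2j)}(0)\to\frac{(-1)^j}\pi\int_0^\infty\omega^{2j}\log(1+\omega^{-a})\,d\omega=\frac{(-1)^j}{(2j+1)\sin(2j+1)\theta}.$$

Thus all $\psi_n$ and $\Gamma_{pq}$ converge, and we use the same symbols for their limits. In the limit,

$$\Lambda(e^{i\theta}\zeta)-\Lambda(e^{-i\theta}\zeta)\equiv2i\arctan\zeta=\log\frac{1+i\zeta}{1-i\zeta},$$

so $(1-i\zeta)\Pi(e^{i\theta}\zeta)\equiv(1+i\zeta)\Pi(e^{-i\theta}\zeta)$. Comparing coefficients gives $\psi_n\sin n\theta=\psi_{n-1}\cos(n-1)\theta$. Therefore

$$\psi_n=c_{n-1}/\sin n\theta,\qquad1\le n\le2m+1.\tag{12}$$

The array $c_pc_q/\sin(p+q+1)\theta$ satisfies (11) with these values, because $\cot x+\cot y=\sin(x+y)/(\sin x\sin y)$. By uniqueness it equals $\Gamma_{pq}$, which proves (9). ∎

### A.3 Proofs of the Asymptotic Results

Under (A3), $\operatorname{var}(\int\gamma X)=0$ forces the Fourier transform of a compactly supported function to vanish wherever $f>0$. That transform is entire, so $\gamma=0$. Hence $\lambda_K>0$ for all $K$.

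**Lemma 4.** *Assume (A3). Let $\epsilon\to0$ along a sequence, and let $t=t_\epsilon$ satisfy either $t=T$, with $I=[0,\infty)$, or $\epsilon^{-1/a}\min(t,T-t)\to\infty$, with $I=\mathbb R$. Put $\Omega=\{\sigma^2(t)\tau'(t)^{a-1}/\epsilon\}^{1/a}$ and $D_by=\sum_pb_p\Omega^{-p}y^{(p)}(t)$. Then*

$$\frac1\Omega\sum_k\frac{\lambda_k}{\lambda_k+\epsilon}(D_b\phi_k)^2\to Q(b).$$

*Proof.* For $A=\sum\alpha_k\xi_k$ in the closed span of the scores, coordinatewise minimization gives

$$J(A):=\min_{\gamma\in L^2(\mathcal T)}\left\{\operatorname{var}\Big(A-\int\gamma X\Big)+\epsilon\|\gamma\|^2\right\}=\epsilon\sum_k\frac{\lambda_k}{\lambda_k+\epsilon}\alpha_k^2.$$

In particular $J^{1/2}$ is a seminorm. By (1), it suffices to show that $J(D_bX)/(\epsilon\Omega)\to Q(b)$.

*Rescaling.* Define $Y$ by $Y(\tau(s))=X(s)/\sigma(s)$. Then $Y=Z+U_0$, where $U_0$ is uncorrelated with $Z$ and has $N$ continuous mean-square derivatives. Let

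$$u_0=\tau(t),\qquad h=\tau'(t)/\Omega,\qquad Y_b=\sum_pb_ph^pY^{(p)}(u_0).$$

Note that $h^a=\epsilon\tau'(t)/\sigma^2(t)$. Substitute $\tau(s)=u_0-hx$ and $g(x)=h\gamma(s)\sigma(s)/\tau'(s)$. Then $x$ ranges over an interval $I_h\subset I$ that eventually contains any given compact subset of $I$, and

$$h^{1-a}J(Y_b)=\min_{g\in L^2(I_h)}\left\{\frac1{2\pi}\int|b(i\omega)-\tilde g|^2f_h\,d\omega+\int g^2w_h\,dx+h^{1-a}E_h(g)\right\}.\tag{13}$$

Here

$$f_h(\omega)=h^{-a}f(\omega/h),\qquad w_h(x)=\frac{\tau'(s)\sigma^2(t)}{\tau'(t)\sigma^2(s)},$$

with $w_h=1$ off $I_h$, and $E_h(g)$ is the variance of $\sum b_ph^pU_0^{(p)}(u_0)-\int g(x)U_0(u_0-hx)\,dx$.

*Lower bound.* Since $E_h\ge0$, Lemma 2(a) shows that the lower limit of (13) is at least $Q(b)$.

*Upper bound.* Fix $g$ as in Lemma 2(b). It is admissible in (13) for small $h$, and $\int g^2w_h\to\|g\|^2$. Choose $A_0$ such that $f(\omega)\le2|\omega|^{-a}$ for $|\omega|>A_0$. On $|\omega|>A_0h$, dominated convergence applies to the first integral in (13). The range $|\omega|\le A_0h$ contributes $O(h^{2N+2})\int f_h=O(h^{2N+3-a})$, which tends to zero.

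The vanishing of $b(i\omega)-\tilde g$ at zero means that the functional $y\mapsto\sum b_py^{(p)}(0)-\int g(x)y(-x)\,dx$ annihilates polynomials of degree at most $N$. Taylor's formula in mean square, to degree $N-1\ge m$, then gives $E_h(g)=O(h^{2N})=o(h^{a-1})$. The upper limit of (13) is therefore at most $\mathcal E(g)$. By Lemma 2(b), $h^{1-a}J(Y_b)\to Q(b)$.

*Return to $X$.* The product and chain rules give

$$D_bX=\sigma(t)\Big\{Y_b+\sum_{p<m}O(h)\,h^pY^{(p)}(u_0)\Big\},$$

with nonrandom $O(h)$ coefficients. The convergence just proved applies to each monomial $z^p$. The triangle inequality for $J^{1/2}$ thus yields $J(D_bX)=\sigma^2(t)h^{a-1}\{Q(b)+o(1)\}$. Finally, $\sigma^2(t)h^{a-1}=\epsilon\Omega$. ∎

**Proof of Theorem 3.** Write $\Omega_K=\Omega_K(t_K)$, $y_k=\lambda_k/\lambda_K$ and $\alpha_k=\sum_pb_p\Omega_K^{-p}\phi_k^{(p)}(t_K)$. Define the positive measure

$$\Xi_K=\Omega_K^{-1}\sum_ky_k\alpha_k^2\,\delta_{y_k}.$$

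Let $\Xi$ be the image of $\pi^{-1}S_b(\omega)\omega^{-a}d\omega$ on $(0,\infty)$ under $y=\omega^{-a}$. For fixed $x>0$, apply Lemmas 3 and 4 with $\epsilon=x\lambda_K$ and the polynomial $b(x^{-1/a}z)$. This gives

$$\int\frac{\Xi_K(dy)}{x+y}\to\frac1\pi\int_0^\infty\frac{S_b(\omega)}{1+x\omega^a}\,d\omega=\int\frac{\Xi(dy)}{x+y}.$$

The closed linear span of the functions $y\mapsto(1+y)/(x+y)$, $x>0$, in $C[0,\infty]$ contains the constants and separates points. By partial fractions it is an algebra, so it is all of $C[0,\infty]$. Hence the finite measures $\Xi_K(dy)/(1+y)$ converge weakly on $[0,\infty]$ to $\Xi(dy)/(1+y)$.

Since $\Xi$ has no atom at $1$, both $\Xi_K[0,1)$ and $\Xi_K[0,1]$ converge to

$$\Xi[0,1]=\frac1\pi\int_1^\infty S_b(\omega)\omega^{-a}\,d\omega=\sum_{p,q}\frac{b_pb_q\kappa_{pq}}{\pi(a-p-q-1)}.$$

The quantity $(\lambda_K\Omega_K)^{-1}\sum_{k>K}\lambda_k\alpha_k^2$ lies between these two masses, whether or not eigenvalues are tied. Polarization in $b$ gives (5). ∎

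**Proof of Theorem 4.** By Mercer's theorem $V_K\to V$ uniformly, so $V_K$ is bounded away from zero for large $K$. From the definitions,

$$\beta_{\nu,K}-\beta_\nu=\frac{\beta_\nu R_K^{00}-R_K^{\nu0}}{V_K}.$$

The function $\beta_\nu$ is bounded. By (5), $R_K^{00}=O(\lambda_K\Omega_K)$, which is negligible compared with $\lambda_K\Omega_K^{\nu+1}$. In case (E), $\kappa_{\nu0}=ac_\nu$ gives (6). In case (I), $\kappa_{10}=0$ shows that the first-order bias is $o(\lambda_K^{1-2/a})$. At $T$ it is negative and of exact order $\lambda_K^{1-2/a}$.

If minimizers $t_K\in[\delta,T]$ satisfied $\lambda_K^{-1/a}(T-t_K)\to\infty$ along a subsequence, case (I) would apply along it. The bias at $T$ would then eventually be below the bias at $t_K$, a contradiction. ∎

**Proof of the Corollary.** Let $\hat P=\sum_{k\le K}\hat\lambda_k^{-1}\hat\phi_k\otimes\hat\phi_k$. Then

$$\hat\beta_{1,K}(t)=\frac{\langle\hat G^{(1,0)}(t,\cdot),\hat P\hat G(t,\cdot)\rangle}{\langle\hat G(t,\cdot),\hat P\hat G(t,\cdot)\rangle}.$$

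Choose $\lambda_{K+1}<x_1<x_2<\lambda_K$ and a continuous function $\varphi$ that equals $0$ below $x_1$ and $1/x$ above $x_2$. The estimated covariance operator converges in norm, so with probability tending to one, $\hat P$ is $\varphi$ applied to it. Hence $\hat P$ converges in operator norm, in probability, to its population version.

It follows that $\hat\beta_{1,K}\to\beta_{1,K}$ in probability, uniformly on any closed interval where $V_K>0$. By Theorem 1, 2 or 4, $V_K(T)>0$ and $\beta_{1,K}(T)<\beta_1(T)$. Continuity near $T$ completes the proof. ∎
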